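\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{ADMM with Multipliers of Bounded Variation:\\ Purely Private Federated Learning in a Dimension-Free Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under pure differential privacy (DP), the privacy costs of successive messages add up, so iterative federated algorithms lose accuracy polynomially in the number of rounds. We remove this loss for convex learning, with no smoothness assumption and no trusted server. We construct an inexact alternating direction method of multipliers in which every record has its own multiplier and penalty parameter. In $T$ rounds the method reaches error $O(\log T/T)$, even if the server sees the average multiplier only up to arbitrary errors of that size. Meanwhile, the multiplier of \emph{every} record travels a total distance of $O(\log^4T)$. Private training therefore reduces to one private running sum. For $P$ agents with $n$ records each in dimension $d$, the entire transcript is $\epsilon$-DP and the excess empirical risk is
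\[
\alpha=\tilde O\Big(\frac{\sqrt{d\min\{d,\,1+\epsilon n\}}}{\epsilon n\sqrt P}\Big)
\]
after $\tilde O(1/\alpha)$ rounds. We prove that, up to logarithmic factors, no protocol with any number of rounds has smaller risk.
\end{abstract}

\section{Introduction}\label{sec:intro}
We give an algorithm for convex federated learning (FL) whose whole communication satisfies pure differential privacy (DP) \cite{dmns}. Up to logarithmic factors, its error is that of privately estimating a single mean, and it needs as many rounds as the nonprivate alternating direction method of multipliers (ADMM).

Our starting point is the inexact ADMM of Ryu and Kim \cite{ryukim}. They ask for accurate models, few rounds, and pure DP against anyone who reads the messages, and they allow nonsmooth losses. Their privacy guarantee concerns a single local update, so the budget has to be divided among all updates of all rounds. They close by pointing to smaller noise at the same privacy level as the way forward. We determine how far the resulting error can be reduced. The division of the budget turns out to be unnecessary: ADMM can be modified so that the contribution of each record changes by only a polylogarithmic amount \emph{over the whole run}, and only these changes need protection.

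\textbf{Related Work.}
Private versions of ADMM were studied in \cite{zhangzhu,huang,ryukim,cyffers}. Under approximate $(\epsilon,\delta)$-DP, the optimal risk without a trusted server is known from Lowy and Razaviyayn \cite{lowy} and Gao et al.\ \cite{gao}. The latter reach the optimal risk $\alpha$ for nonsmooth losses in $\tilde O(1/\alpha)$ rounds. These results use Gaussian noise and do not give pure DP. Without privacy, Arjevani and Shamir \cite{arjevani} prove that $\Omega(1/\alpha)$ rounds are necessary in high dimension for algorithms obeying a span condition, which permits exact local minimization.

Under pure DP, a trusted curator holding $I$ records attains the optimal risk $d/(\epsilon I)$, up to logarithms, by the exponential mechanism \cite{bst}, by localization \cite{ald}, or by purifying an approximately private output \cite{lin}. These methods protect the final model and not the messages that produce it. In the federated setting one can randomize every record locally \cite{djw}, which gives risk $\sqrt{d/(\epsilon^2nP)}$ and is far from optimal for large $n$. One can also add Laplace noise in every round. Let $\psi=d/(\epsilon n\sqrt P)$ be the error of one averaged Laplace message. Splitting the budget over $T$ rounds turns the standard bounds into $T^{-1/2}+\sqrt T\psi$ for subgradient descent and $T^{-1}+\sqrt T\psi$ after smoothing and acceleration. The resulting risks are $\psi^{1/2}$ and $\psi^{2/3}$. We obtain $\tilde O(\psi)$, which we have not found in the published literature for nonsmooth losses even with two agents.

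Several of our tools are borrowed. Running sums are released by the tree mechanism \cite{dnpr,css}. For \emph{smooth} losses, small steps cause small changes of gradients, and \cite{afkt,ztc} exploit this by privatizing gradient differences. Charging each record for its own contribution is the idea of individual privacy accounting \cite{fz}. We analyze a primal-dual step \cite{cp} as a preconditioned proximal step, following \cite{heyuan}. Separate adaptive penalties for separate nodes appear in \cite{xu}, and proximal terms centered at old iterates appear in anchoring \cite{halpern} and recursive regularization \cite{allenzhu}. What is new is a bound on the path length of every multiplier that needs no smoothness and survives noise, together with the two rules that produce it.

\textbf{Contributions.}
\begin{itemize}
\item An inexact ADMM in which every record's multiplier has total variation $O(\log^4T)$ (Theorem~\ref{thm:var}) and whose error is $O(\log T/T)$ under arbitrary communication errors of that size (Theorem~\ref{thm:conv}). Both results are deterministic and independent of the dimension and the number of records.
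\item Pure $\epsilon$-DP for the entire transcript (Theorem~\ref{thm:priv}), with accuracy $\alpha$ in $O(\alpha^{-1}\log(1/\alpha))$ rounds for every $\alpha$ down to the minimax risk, up to logarithms (Theorem~\ref{thm:risk}).
\item Extensions to strongly convex objectives and to convex-concave games (Corollaries~\ref{cor:strong} and \ref{cor:saddle}).
\item A matching lower bound on the risk for all $n$, $P$, $d$ and $\epsilon\le1$ (Theorem~\ref{thm:lower}).
\end{itemize}

\textbf{Organization and Notation.}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:alg} presents the algorithm and its analysis, and Section~\ref{sec:lower} gives the lower bound. All proofs are in the appendices. We write $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$, $\|\cdot\|$ for the Euclidean norm, $\Pi_\W$ for the projection onto $\W$, and $\avg_i$ for the average over all records. The symbol $\tilde O$ hides polylogarithmic factors in the inverse accuracy.

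\section{Preliminaries}\label{sec:prelim}
\textbf{Distributed ERM.}
There are $I=nP$ records. Agent $p\in[P]$ holds those with indices in a set $\mathcal I_p$ of size $n$. Record $i$ determines a loss $f_i$, and the empirical risk minimization (ERM) problem is
\[
F^*=\min_{w\in\W}F(w),\qquad F(w)=\avg_i f_i(w).
\]
The datasets of different agents need not resemble each other.

\begin{assumption}\label{as}
Each $f_i:\R^d\to\R$ is convex and $G$-Lipschitz. The set $\W$ is compact and convex, with diameter at most $D$.
\end{assumption}

A loss given only on $\W$ extends to $\R^d$ as $\min_{v\in\W}\{f_i(v)+G\|\cdot-v\|\}$. After scaling and translation we take $G=D=1$ and $0\in\W$, unless $G$ and $D$ are displayed.

\textbf{Protocols and Privacy.}
In each round the server broadcasts a message and every agent replies. A message may depend on earlier messages and on the sender's own data and random bits. The random bits of different parties are independent. The \emph{transcript} consists of all messages and the server's output.

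\begin{definition}\label{def:dp}
A protocol is $\epsilon$-DP if replacing one record changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.
\end{definition}

\textbf{Inexact ADMM.}
Given a loss $f$, a multiplier $\lambda$, a penalty $\rho>0$ and a target point $q$, the local step of ADMM is
\begin{equation}\label{eq:local}
z\approx\argmin_{v\in\R^d}\Big\{f(v)-\ip{\lambda}{v}+\frac\rho2\|q-v\|^2\Big\},\qquad \lambda^+=\lambda+\rho(q-z).
\end{equation}
For the exact minimizer, $\lambda^+$ is a subgradient of $f$ at $z$. We call the step \emph{$\delta$-accurate} if
\begin{equation}\label{eq:acc}
f(v)\ge f(z)+\ip{\lambda^+}{v-z}-\delta\qquad\text{for all }v\in\R^d.
\end{equation}
Here and below, $\delta$ is a solver tolerance and not a privacy parameter. Since $f$ is $1$-Lipschitz, the outputs $(z,\lambda^+)$ and $(\check z,\check\lambda^+)$ of any two $\delta$-accurate steps for $f$ satisfy
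\begin{equation}\label{eq:mono}
\|\lambda^+\|\le1,\qquad \ip{\lambda^+-\check\lambda^+}{z-\check z}\ge-2\delta .
\end{equation}
Such a step can be computed by the multiple local updates of \cite{ryukim}, used without noise or constraints:
\begin{equation}\label{eq:mlu}
z_{e+1}=\argmin_{v\in\R^d}\Big\{\ip{f'(z_e)}{v}+\frac1{2\eta}\|v-z_e\|^2+\frac\rho2\|q+\lambda/\rho-v\|^2\Big\},
\end{equation}
where $f'$ is a fixed selection of subgradients.

\begin{lemma}\label{lem:local}
For $\rho,\delta\in(0,1]$, a deterministic procedure finds a $\delta$-accurate step with at most $4/(\rho\delta)^2$ updates \eqref{eq:mlu}.
\end{lemma}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\section{Private ADMM with Multipliers of Bounded Variation}\label{sec:alg}
Let the number of rounds be $T=2^{K-1}$ with $K\ge2$, and put
\[
B=80K^3,\qquad\delta=T^{-2}.
\]
All iterates are zero at times $t\le0$. For a sequence $a$ we write $\Delta_ha^t=a^t-a^{t-h}$ and $\Delta=\Delta_1$.

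The usual analysis of ADMM bounds the sum of the \emph{squared} steps by a constant. This gives a path length of $O(\sqrt T)$, and only on average over the records. We make two changes. The first makes the average path length polylogarithmic, and the second passes from the average to every record.

\textbf{Proximal Terms at All Time Scales.}
For lags $\ell\in\{1,2,4,\dots,T\}$, let $\pi_\ell=1/(2\ell)$ if $\ell<T$ and $\pi_T=1/T$. Define
\begin{equation}\label{eq:M}
\M a^t=\sum_\ell\pi_\ell\,a^{t-\ell},\qquad\text{and note that}\qquad\sum_\ell\pi_\ell=1,\quad\sum_\ell\ell\,\pi_\ell\le K.
\end{equation}
Each step starts from this mixture of past iterates. Informally, lag $\ell$ damps oscillations whose period is of order $\ell$, while the mean lag, which governs the slowdown, is only logarithmic. Given estimates $\hat\lambda^r$ of $\bar\lambda^r=\avg_i\lambda_i^r$ for $r<t$, the server sets
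\begin{equation}\label{eq:w}
w^t=\Pi_\W\big(\M w^t-\tfrac12\M\hat\lambda^t\big).
\end{equation}

\textbf{One Penalty per Record.}
Record $i$ has a multiplier $\lambda_i^t$ and an accumulated residual $s_i^t$. Its penalty decays with the distance $V_i^t=\sum_{r\le t}\|\Delta\lambda_i^r\|$ that its multiplier has traveled. In round $t$ its agent computes
\begin{subequations}\label{eq:rec}
\begin{align}
\rho_i^t&=\exp(-V_i^{t-1}/B),\\
q_i^t&=2w^t-\M w^t+\M s_i^t-s_i^{t-1},\\
(z_i^t,\lambda_i^t)&=\text{a $\delta$-accurate step \eqref{eq:local} for }(f_i,\lambda_i^{t-1},\rho_i^t,q_i^t),\\
s_i^t&=s_i^{t-1}+q_i^t-z_i^t.
\end{align}
\end{subequations}
The local solver is deterministic. Hence these quantities are functions of $f_i$ and $w^1,\dots,w^t$ alone.

\textbf{DP via a Running Sum.}
Let $\epsilon_0=\epsilon/(320K^5)$. The routine \textsc{Sum} takes vectors $u_1,\dots,u_n$ of norm at most $2$ and estimates their sum.
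\begin{itemize}
\item If $d\le1+\epsilon n$, it adds independent Laplace noise of scale $\sqrt d/\epsilon_0$ to each coordinate of $\sum_iu_i$.
\item Otherwise it uses a variant of the hemisphere randomizer of \cite{djw}. With $k=\lceil2\epsilon_0n\rceil$, it draws independent unit vectors $\theta_1,\dots,\theta_k$ from the density
\begin{equation}\label{eq:dens}
1+\frac{\epsilon_0}{2k}\sum_{i=1}^n\|u_i\|\operatorname{sign}\ip{u_i}{\theta}
\end{equation}
relative to the uniform distribution on the sphere. It returns $\frac2{\epsilon_0c_d}\sum_j\theta_j$, where $c_d$ is the expected absolute value of one coordinate of a uniform unit vector.
\end{itemize}
Let $\mathcal J$ be the family of dyadic subintervals of $[T]$. It consists of $K$ partitions of $[T]$. Each prefix $[t]$ is the disjoint union of a fixed family $\mathcal J(t)\subseteq\mathcal J$ of at most $K$ intervals. Algorithm~\ref{alg} applies \textsc{Sum} to the change of the multipliers over each dyadic interval. Every agent sends one vector per round.

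\begin{algorithm}[ht]
\caption{Private ADMM with multipliers of bounded variation.}\label{alg}
\begin{algorithmic}[1]
\For{$t\in[T]$}
\State \textbf{(Server)} Compute $w^t$ by \eqref{eq:w} and broadcast it.
\State \textbf{(Agent $p$)} Perform \eqref{eq:rec} for each $i\in\mathcal I_p$.
\State \textbf{(Agent $p$)} For each $J\in\mathcal J$ with $\max J=t$, set $y_{p,J}\gets\textsc{Sum}\big((\Delta_{|J|}\lambda_i^t)_{i\in\mathcal I_p}\big)$.
\State \textbf{(Agent $p$)} Send $Y_p^t=\sum_{J\in\mathcal J(t)}y_{p,J}$.
\State \textbf{(Server)} Set $\hat\lambda^t\gets\frac1I\sum_pY_p^t$.
\EndFor
\State \textbf{(Server)} Output $w^{(T)}=\frac1T\sum_{t=1}^Tw^t$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis}
Pure DP allows no exceptional event. We therefore need a bound on the variation that holds for every sequence the server might send.

\begin{theorem}[Bounded variation]\label{thm:var}
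For arbitrary $w^1,\dots,w^T$ in the unit ball, the updates \eqref{eq:rec} satisfy $\rho_i^t\ge t^{-2}$ and
\[
\sum_{t=1}^T\|\lambda_i^t-\lambda_i^{t-1}\|\le160K^4\qquad\text{for every record }i.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:var}.\end{proof}

By Lemma~\ref{lem:local}, the number of local updates per record is thus polynomial in $T$. The next statement says that \textsc{Sum} charges a record in proportion to the norm of its input.

\begin{proposition}\label{prop:sum}
\textsc{Sum} is unbiased and has mean squared error at most $8d\min\{d,1+\epsilon n\}/\epsilon_0^2$. Replacing one input $u_i$ by $u_i'$ changes the density of its random draw by a factor of at most $\exp(\epsilon_0(\|u_i\|+\|u_i'\|))$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:priv}.\end{proof}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg} is $\epsilon$-DP. The messages of an agent remain $\epsilon$-DP in its records however the other parties behave, as long as the broadcast points lie in the unit ball.
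\end{theorem}
\begin{proof}See Appendix~\ref{app:priv}.\end{proof}

\subsection{Convergence Analysis}
Shrinking a penalty slows down its multiplier, and this could destroy convergence. The main work of the paper is to show that the average of $1/\rho_i^t$ stays bounded, even when the server receives inaccurate information.

\begin{theorem}[Convergence under arbitrary errors]\label{thm:conv}
Run \eqref{eq:w} and \eqref{eq:rec} with $\hat\lambda^t=\bar\lambda^t+\zeta^t$, where $\zeta^1,\dots,\zeta^T$ are arbitrary. Let $\Err^2=\sum_t\|\zeta^t\|^2$. Then
\[
\avg_i\frac1{\rho_i^T}\le8+\frac{T\Err^2}{K^3}
\qquad\text{and}\qquad
F(w^{(T)})-F^*\le\frac{41K}T+\frac{3\Err^2}K.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

For example, errors with $\|\zeta^t\|\le K/T$ give a gap of at most $44K/T$, even if an adversary chooses them. To state the guarantee for Algorithm~\ref{alg}, define
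\begin{equation}\label{eq:psi}
\psi=\frac{\sqrt{d\min\{d,\,1+\epsilon n\}}}{\epsilon n\sqrt P}.
\end{equation}
When $\epsilon n\ge d$, this is the quantity $d/(\epsilon n\sqrt P)$ from Section~\ref{sec:intro}.

\begin{theorem}[Risk and rounds]\label{thm:risk}
Under Assumption~\ref{as}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:risk}
\E F(w^{(T)})-F^*\le GD\Big(\frac{41K}T+3\cdot10^6K^{10}T\psi^2\Big).
\end{equation}
Consequently, there are universal constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(i)] If $\alpha\in(0,1/2]$ and $\psi\le c\alpha/\ln^{11/2}(1/\alpha)$, expected excess risk $\alpha GD$ is reached in $C\alpha^{-1}\ln(1/\alpha)$ rounds.
\item[(ii)] If $\psi\le1$, expected excess risk $CGD\,\psi\ln^{11/2}(e/\psi)$ is reached in at most $1/\psi$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:risk}.\end{proof}

\begin{corollary}[Strong convexity]\label{cor:strong}
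Suppose also that $F$ is $\mu$-strongly convex on $\W$ and $\psi\le1$. An $\epsilon$-DP protocol with $\tilde O(1/\psi)$ rounds has excess risk $\frac{G^2}\mu\tilde O(\psi^2)$ with probability at least $9/10$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:risk}.\end{proof}

\begin{corollary}[Games]\label{cor:saddle}
Let $\W=\W_1\times\W_2$. Let each $f_i(w_1,w_2)$ be convex in $w_1$, concave in $w_2$, and $(G/\sqrt2)$-Lipschitz in each block on all of $\R^d$. With the local saddle-point step described in Appendix~\ref{app:risk}, Theorems~\ref{thm:var}--\ref{thm:risk} hold with the excess risk replaced by the duality gap
\[
\max_{w\in\W}\big\{F(w_1^{(T)},w_2)-F(w_1,w_2^{(T)})\big\}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:risk}.\end{proof}

\section{Comparison with Arbitrary Protocols}\label{sec:lower}
More rounds, longer messages and more local computation cannot improve the risk by more than logarithmic factors.

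\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1]$ and let $\W$ be a ball of diameter $D$. For every $\epsilon$-DP protocol there is a dataset of linear $G$-Lipschitz losses on which the expected excess risk is at least $cGD\min\{1,\psi\}$, where $c>0$ is universal.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The minimax risk of purely private federated convex ERM is therefore $GD\min\{1,\psi\}$ up to logarithms, and linear losses are essentially the hardest. The number of rounds in Theorem~\ref{thm:risk}(i) is within one logarithm of the nonprivate lower bound of \cite{arjevani}. That bound concerns a restricted class of algorithms, so we use it only as a benchmark.

\section{Conclusion}
Nonsmooth convex ERM can be solved at nearly the rate of ADMM while the multiplier of each record moves a polylogarithmic distance in total. Under pure DP and without a trusted server, the whole training process then costs about as much as a single mean estimate.

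The result is asymptotic. The constants and logarithmic exponents are large, the agents store past residuals for every record, and we make no claim about practical performance. We have not determined the least possible variation. We also leave open whether smooth losses admit the accelerated number of rounds with a risk that does not depend on the smoothness constant.

\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
We view subgradient steps as conditional gradient steps on the dual, as in \cite{bach}. Put $c=q+\lambda/\rho$ and $\gamma=\rho\delta/4$. Let $L_v(\cdot)=f(v)+\ip{f'(v)}{\cdot-v}$. Define affine minorants of $f$ by
\[
A_1=L_c,\qquad A_{e+1}=(1-\gamma)A_e+\gamma L_{z_e},\qquad\text{where } z_e=c-\nabla A_e/\rho.
\]
Then $z_{e+1}=(1-\gamma)z_e+\gamma(c-f'(z_e)/\rho)$, which is \eqref{eq:mlu} with $\eta=\gamma/(\rho(1-\gamma))$. Stop when $f(z_e)-A_e(z_e)\le\delta$. At that point $\lambda^+=\rho(c-z_e)=\nabla A_e$, so $f\ge A_e$ gives \eqref{eq:acc}.

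Let $\phi_e=\min_v\{A_e(v)+\frac\rho2\|v-c\|^2\}$, where the minimum is attained at $z_e$. All slopes have norm at most $1$. Hence, before stopping,
\[
\phi_{e+1}-\phi_e=\gamma\big(f(z_e)-A_e(z_e)\big)-\frac{\gamma^2}{2\rho}\|f'(z_e)-\nabla A_e\|^2\ge\gamma\delta-\frac{2\gamma^2}\rho=\frac{\rho\delta^2}8.
\]
Since $\phi_1\ge f(c)-1/(2\rho)$ and $\phi_e\le f(c)$, there are at most $4/(\rho\delta)^2$ updates. \qed

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}
Write $\omega_i^t=1/\rho_i^t$ for $t\le T+1$. This sequence is nondecreasing and $\omega_i^1=1$. From \eqref{eq:rec}, for $t\in[T]$,
\begin{equation}\label{eq:s}
\Delta s_i^t=\omega_i^t\Delta\lambda_i^t,\qquad s_i^t-\M s_i^t+z_i^t=2w^t-\M w^t.
\end{equation}
Since $\|\Delta\lambda_i^t\|\le2\le B$ and $e^x\le1+2x$ on $[0,1]$,
\begin{equation}\label{eq:om}
\omega_i^{t+1}-\omega_i^t\le\frac2B\,\omega_i^t\|\Delta\lambda_i^t\|=\frac2B\|\Delta s_i^t\|.
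\end{equation}

We show by induction that $\omega_i^t\le t^2$ for $t\le T+1$ and $\|\Delta s_i^t\|\le8t$ for $t\le T$. Both hold at $t=1$, because $\Delta s_i^1=\lambda_i^1$. Let $t\ge2$. By \eqref{eq:om}, $\omega_i^t\le(t-1)^2+16(t-1)/B\le t^2$. If $t\le T$, subtract the second identity in \eqref{eq:s} at times $t$ and $t-1$:
\[
\Delta s_i^t+\Delta z_i^t=b,\qquad b=\M\Delta s_i^t+\Delta(2w-\M w)^t,\qquad\|b\|\le8(t-1)+6.
\]
By \eqref{eq:mono}, $\ip{\Delta s_i^t}{\Delta z_i^t}\ge-2\delta\omega_i^t\ge-2$. Thus $\|\Delta s_i^t\|^2\le\|b\|\|\Delta s_i^t\|+2$, and $\|\Delta s_i^t\|\le\|b\|+\sqrt2\le8t$. This completes the induction. Finally,
\[
V_i^T=B\ln\omega_i^{T+1}\le2B\ln(T+1)\le2BK=160K^4.\tag*{\qedsymbol}
\]

\section{Proofs of Proposition~\ref{prop:sum} and Theorem~\ref{thm:priv}}\label{app:priv}
\subsection{Proposition~\ref{prop:sum}}
Laplace noise has mean zero and mean squared norm $2d^2/\epsilon_0^2$. Replacing $u_i$ changes the log density of the noisy sum by at most $\epsilon_0\|u_i-u_i'\|_1/\sqrt d\le\epsilon_0\|u_i-u_i'\|$.

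In the second case, the density \eqref{eq:dens} lies in $[1/2,3/2]$, because $\epsilon_0n/k\le1/2$. Replacing $u_i$ therefore changes its logarithm by at most $(\epsilon_0/k)(\|u_i\|+\|u_i'\|)$, and there are $k$ draws. By rotational symmetry, $\E\theta_j=\frac{\epsilon_0c_d}{2k}\sum_iu_i$, so the output is unbiased. For a standard Gaussian vector $g$ we have $c_d=\E|g_1|/\E\|g\|\ge1/\sqrt{2d}$. The mean squared error is therefore at most
\[
\frac{4k}{\epsilon_0^2c_d^2}\le\frac{8d(1+2\epsilon_0n)}{\epsilon_0^2}\le\frac{8d(1+\epsilon n)}{\epsilon_0^2}.\tag*{\qedsymbol}
\]

\subsection{Theorem~\ref{thm:priv}}
Let record $i\in\mathcal I_p$ be replaced. Fix the data and random bits of all other parties. The transcript is then a function of the draws made by agent $p$ in its calls to \textsc{Sum}, and $w^t$ is a function of the draws made before round $t$.

Fix values for all these draws. This fixes $w^1,\dots,w^T$, so the multipliers of all records other than $i$ agree under the two datasets. Let $u_J$ and $u_J'$ be the two inputs of record $i$ to call $J$. Since $\mathcal J$ consists of $K$ partitions, Theorem~\ref{thm:var} gives $\sum_J\|u_J\|\le160K^5$, and likewise for $u_J'$.

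The joint density of the draws is the product of their conditional densities. By Proposition~\ref{prop:sum}, it changes by a factor of at most $\exp(320K^5\epsilon_0)=e^\epsilon$. Integrating over the draws and over the fixed random bits proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Let $\Omega_t=\avg_i\omega_i^t$ and $\Omega=\Omega_T$. We first bound the gap in terms of $\Omega$. We then bound $\Omega$ in terms of the path length of the iterates, and the path length in terms of $\Omega$. The value of $B$ lets us close this loop. Sums over $t$ run over $[T]$.

\subsection{Preliminaries}
Consider vectors $u=(u_0;u_1,\dots,u_I)$ with blocks in $\R^d$ and the inner product $\ip uv=\ip{u_0}{v_0}+\avg_i\ip{u_i}{v_i}$. Define the self-adjoint operators
\[
H_tu=\big(2u_0-\avg_iu_i;\ (\omega_i^tu_i-u_0)_{i\in[I]}\big).
\]
Since $\omega_i^t\ge1$, Young's inequality gives
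\begin{equation}\label{eq:norm}
\|u\|_t^2:=\ip{H_tu}{u}=2\|u_0\|^2-2\avg_i\ip{u_0}{u_i}+\avg_i\omega_i^t\|u_i\|^2\ \ge\ \max\Big\{\|u_0\|^2,\ \tfrac12\avg_i\omega_i^t\|u_i\|^2\Big\}.
\end{equation}
The dual inner product and norm are $(p,p')_t=\ip{p}{H_t^{-1}p'}$ and $|p|_t^2=(p,p)_t$. The operators $H_t$ are nondecreasing in $t$. Hence $\|\cdot\|_t$ is nondecreasing and $|\cdot|_t$ is nonincreasing. By \eqref{eq:norm} and duality,
\begin{equation}\label{eq:dual}
|p|_t^2\le2\avg_i\|p_i\|^2/\omega_i^t\qquad\text{whenever }p_0=0.
\end{equation}

The state $x^t=(w^t;(\lambda_i^t)_i)$ lies in the set $\mathcal X=\{x:x_0\in\W,\ \|x_i\|\le1\text{ for all }i\in[I]\}$. For $x,x'\in\mathcal X$,
\begin{equation}\label{eq:diam}
\|x-x'\|_t^2\le10\,\Omega_t,\qquad\|x-x'\|_{t+1}^2-\|x-x'\|_t^2\le4(\Omega_{t+1}-\Omega_t).
\end{equation}
Define
\[
m^t=\sum_{r=1}^tH_r\Delta x^r=\big(2w^t-\bar\lambda^t;\ (s_i^t-w^t)_i\big),\qquad R^t=m^t-\M m^t=\sum_\ell\pi_\ell\Delta_\ell m^t,
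\]
with $m^t=0$ for $t\le0$. By \eqref{eq:w}, the vector $\nu^t=2\M w^t-\M\hat\lambda^t-2w^t$ lies in the normal cone of $\W$ at $w^t$. Combining this definition with \eqref{eq:s} gives, for $t\in[T]$,
\begin{equation}\label{eq:master}
R^t+a^t+(\M\zeta^t;0)=0,\qquad\text{where } a^t=\big(\bar\lambda^t+\nu^t;\ (z_i^t-w^t)_i\big).
\end{equation}
For $r,t\in[T]$, the cross terms cancel and \eqref{eq:mono} yields
\begin{equation}\label{eq:amono}
\ip{a^t-a^r}{x^t-x^r}=\ip{\nu^t-\nu^r}{w^t-w^r}+\avg_i\ip{z_i^t-z_i^r}{\lambda_i^t-\lambda_i^r}\ge-2\delta.
\end{equation}
Finally, Jensen's inequality gives $\sum_t\|\M\zeta^t\|^2\le\Err^2$.

\subsection{Upper bound on the gap in terms of $\Omega$}
Let $w^*$ minimize $F$. Put $\varphi_i=f_i-f_i(w^*)$. This function is convex and $1$-Lipschitz, and by \eqref{eq:acc},
\begin{equation}\label{eq:phi}
\varphi_i(z_i^t)\le\ip{\lambda_i^t}{z_i^t-w^*}+\delta.
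\end{equation}
Let $g_i$ be a subgradient of $\varphi_i$ at $w^{(T)}$, and let $x^*=(w^*;(g_i)_i)\in\mathcal X$. Average the inequality $\varphi_i(w^{(T)})\le\varphi_i(z_i^t)+\ip{g_i}{w^{(T)}-z_i^t}$ over $i$ and $t$. Using \eqref{eq:phi}, then $\ip{\nu^t}{w^t-w^*}\ge0$, and then \eqref{eq:master}, we get
\begin{align}
\avg_i\varphi_i(w^{(T)})&\le\delta+\frac1T\sum_t\Big(\ip{\bar\lambda^t}{w^t-w^*}+\avg_i\ip{z_i^t-w^t}{\lambda_i^t-g_i}\Big)\notag\\
&\le\delta+\frac1T\sum_t\ip{a^t}{x^t-x^*}\le\delta+\frac\Err{\sqrt T}-\frac1T\sum_t\ip{R^t}{x^t-x^*}.\label{eq:gap0}
\end{align}

For $1\le r\le t$ we have the identity
\[
2\ip{H_r\Delta x^r}{x^t-x^*}=\big[\|x^r-x^*\|_r^2-\|x^{r-1}-x^*\|_r^2\big]+\big[\|x^{r-1}-x^t\|_r^2-\|x^r-x^t\|_r^2\big].
\]
The sum of the second bracket over any interval of indices $r$ ending at $t$ is nonnegative, because the norms are nondecreasing. Let $\Phi^t$ be the sum of the first bracket over $r\in[t]$, with $\Phi^t=0$ for $t\le0$. Then $2\ip{\Delta_\ell m^t}{x^t-x^*}\ge\Phi^t-\Phi^{t-\ell}$. By \eqref{eq:diam}, $\Phi^t\ge-10-4(\Omega_t-1)\ge-10\Omega$. Hence
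\[
2\sum_t\ip{\Delta_\ell m^t}{x^t-x^*}\ge\sum_{t=T-\ell+1}^T\Phi^t\ge-10\,\ell\,\Omega.
\]
Multiply by $\pi_\ell$, sum over $\ell$ using \eqref{eq:M}, and substitute in \eqref{eq:gap0}:
\begin{equation}\label{eq:gap}
F(w^{(T)})-F^*=\avg_i\varphi_i(w^{(T)})\le\delta+\frac\Err{\sqrt T}+\frac{5K\Omega}T.
\end{equation}

\subsection{Upper bound on $\Omega$ in terms of the path length}
Define
\[
v_t=\|\Delta x^t\|_t=|\Delta m^t|_t,\qquad\Lambda=\sum_tv_t,\qquad Q^2=\sum_tt\,v_t^2,\qquad Z=6\sqrt\Omega\,\Lambda.
\]
Since $\sum_t1/t\le K$, we have $\Lambda\le\sqrt K\,Q$. By \eqref{eq:norm}, $\avg_i\omega_i^t\|\Delta\lambda_i^t\|^2\le2v_t^2$. Averaging \eqref{eq:om} and applying the Cauchy--Schwarz inequality gives
\[
\Omega_{t+1}\le\Omega_t+\frac{2\sqrt2}B\sqrt{\Omega_t}\,v_t\le\Big(\sqrt{\Omega_t}+\frac{\sqrt2\,v_t}B\Big)^2.
\]
Therefore
\begin{equation}\label{eq:OmQ}
\sqrt\Omega\le1+\sqrt2\,\Lambda/B\le1+\sqrt{2K}\,Q/B.
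\end{equation}

\subsection{Estimates over a window of length $h$}
For $h\ge1$ and $t\in[T]$, let $r_0=(t-h)_++1$ and $S_h^t=\sum_{r=r_0}^tv_r$. Both $|\Delta_hm^t|_t$ and $\|\Delta_hw^t\|$ are at most $S_h^t$. Each index $r$ lies in at most $h$ windows, and $r>t-h$ in each of them. Hence
\begin{equation}\label{eq:S}
\sum_tS_h^t\le h\Lambda,\qquad\sum_t(t-h)_+(S_h^t)^2\le h^2Q^2.
\end{equation}

If the penalties were constant, $\Delta_hm^t$ would equal $H_t\Delta_hx^t$. Summation by parts gives the discrepancy:
\begin{equation}\label{eq:c}
c_h^t:=H_t\Delta_hx^t-\Delta_hm^t=\sum_{r=r_0}^{t-1}(H_{r+1}-H_r)(x^r-x^{r_0-1}).
\end{equation}
In the $r$th summand, block $0$ vanishes and block $i$ has norm at most $2(\omega_i^{r+1}-\omega_i^r)$. We use this in two ways.

First, by \eqref{eq:om} and \eqref{eq:dual}, the squared $|\cdot|_r$-norm of the $r$th summand is at most
\[
\frac{32}{B^2}\avg_i\omega_i^r\|\Delta\lambda_i^r\|^2\le\frac{64v_r^2}{B^2}.
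\]
Since $|\cdot|_t\le|\cdot|_r$, it follows that
\begin{equation}\label{eq:csmall}
|c_h^t|_t\le\frac8BS_h^t.
\end{equation}

Second, block $i$ of $c_h^t$ has norm at most $2\omega_i^t$, so $|c_h^t|_t^2\le8\Omega$ by \eqref{eq:dual}. Together with \eqref{eq:diam}, this gives $|\Delta_hm^t|_t\le(\sqrt{10}+\sqrt8)\sqrt\Omega\le6\sqrt\Omega$. By \eqref{eq:S},
\begin{equation}\label{eq:Z}
\sum_t|\Delta_hm^t|_t^2\le6\sqrt\Omega\sum_tS_h^t\le hZ.
\end{equation}

Since $t\le(t-\ell)_++\ell$, the bounds \eqref{eq:S} and \eqref{eq:Z} imply $\sum_tt\,|\Delta_\ell m^t|_t^2\le\ell^2(Q^2+Z)$. The triangle inequality and \eqref{eq:M} then give
\begin{equation}\label{eq:R}
\Big(\sum_tt\,|R^t|_t^2\Big)^{1/2}\le K\sqrt{Q^2+Z}.
\end{equation}

\subsection{Inequality for a fixed lag $h$}
The quantity
\[
N_h=\frac1{h^2}\sum_t(t-h)_+|\Delta_hm^t|_t^2
\]
measures the squared speed of the iterates at time scale $h$. Fix $h\in\{1,2,4,\dots,T/2\}$. We show that $N_h$ cannot be much larger than $N_{2h}$. Put $p^t=\Delta_hm^t$, which vanishes for $t\le0$, and consider
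\[
\Gamma=\sum_t(t-h)_+\,(\Delta_hR^t,p^t)_t.
\]

\emph{Upper bound on $\Gamma$.}
Let $t>h$. Subtract \eqref{eq:master} at times $t$ and $t-h$, take the inner product with $\Delta_hx^t$, and use \eqref{eq:amono}:
\[
\ip{\Delta_hR^t}{\Delta_hx^t}\le2\delta+\|\Delta_h\M\zeta^t\|\,S_h^t.
\]
By \eqref{eq:c}, $\Delta_hx^t=H_t^{-1}(p^t+c_h^t)$. Thus \eqref{eq:csmall} gives
\[
(\Delta_hR^t,p^t)_t\le2\delta+\Big(\|\Delta_h\M\zeta^t\|+\frac8B|\Delta_hR^t|_t\Big)S_h^t.
\]
We multiply by $t-h$ and sum over $t>h$. We have
\[
\sum_{t>h}2\delta(t-h)\le1,\qquad\sum_{t>h}(t-h)\|\Delta_h\M\zeta^t\|^2\le4T\Err^2,\qquad\sum_{t>h}(t-h)|\Delta_hR^t|_t^2\le4K^2(Q^2+Z).
\]
The last bound follows from \eqref{eq:R} and $|R^{t-h}|_t\le|R^{t-h}|_{t-h}$. The Cauchy--Schwarz inequality and \eqref{eq:S} now give
\begin{equation}\label{eq:Gup}
\Gamma\le h\Big(1+2\sqrt T\,\Err Q+\frac{16K}B(Q^2+Z)\Big).
\end{equation}

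\emph{Lower bound on $\Gamma$.}
Differences commute, so $\Delta_hR^t=\sum_\ell\pi_\ell\Delta_\ell p^t$. Hence $\Gamma=\sum_\ell\pi_\ell\Gamma_\ell$, where
\[
\Gamma_\ell=\sum_t(t-h)_+\,(p^t-p^{t-\ell},p^t)_t.
\]
For every lag we have $(p^t-p^{t-\ell},p^t)_t\ge\frac12|p^t|_t^2-\frac12|p^{t-\ell}|_t^2$. Substitute $r=t-\ell$ in the negative terms. Since $|\cdot|_{r+\ell}\le|\cdot|_r$ and $(r+\ell-h)_+\le(r-h)_++\ell$, the bound \eqref{eq:Z} gives
\[
\Gamma_\ell\ge-\frac\ell2\sum_{r=1}^T|p^r|_r^2\ge-\frac{\ell hZ}2.
\]

The lag $\ell=h$ gives more. Since $p^t+p^{t-h}=\Delta_{2h}m^t$,
\[
(p^t-p^{t-h},p^t)_t=2|p^t|_t^2-(\Delta_{2h}m^t,p^t)_t\ge|p^t|_t^2-\tfrac14|\Delta_{2h}m^t|_t^2.
\]
Using $(t-h)_+\le(t-2h)_++h$ and \eqref{eq:Z} for windows of length $2h$, we obtain
\[
\Gamma_h\ge h^2N_h-\tfrac14\big(4h^2N_{2h}+2h^2Z\big)=h^2(N_h-N_{2h})-\frac{h^2Z}2.
\]
Since $\pi_h=1/(2h)$ and $\sum_\ell\ell\pi_\ell\le K$, these bounds combine to
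\[
\Gamma\ge\frac h2(N_h-N_{2h})-\frac{KhZ}2.
\]
Comparing with \eqref{eq:Gup}, we conclude that
\begin{equation}\label{eq:scale}
N_h-N_{2h}\le KZ+2+4\sqrt T\,\Err Q+\frac{32K}B(Q^2+Z).
\end{equation}

\subsection{Summing over the lags}
By definition, $N_T=0$. Since $w^1=0$, we have $v_1\le1$, so
\[
Q^2\le1+2\sum_t(t-1)v_t^2=1+2N_1.
\]
Sum \eqref{eq:scale} over the $K-1$ values of $h$. Since $64K^2/B\le1/2$, this gives
\[
Q^2\le4K+2K^2Z+8K\sqrt T\,\Err Q+\tfrac12Q^2.
\]
Because $Z\le6\sqrt{K\Omega}\,Q$, we get $Q^2\le8K+\big(24K^{5/2}\sqrt\Omega+16K\sqrt T\,\Err\big)Q$. As $\sqrt{8K}\le K^{5/2}\sqrt\Omega$, it follows that
\[
Q\le25K^{5/2}\sqrt\Omega+16K\sqrt T\,\Err.
\]
Insert this in \eqref{eq:OmQ} with $B=80K^3$:
\[
\sqrt\Omega\le1+\tfrac12\sqrt\Omega+0.3\,K^{-3/2}\sqrt T\,\Err.
\]
Hence $\Omega\le8+T\Err^2/K^3$, which is the first claim. Now \eqref{eq:gap} yields
\[
F(w^{(T)})-F^*\le\frac1{T^2}+\frac\Err{\sqrt T}+\frac{40K}T+\frac{5\Err^2}{K^2}\le\frac{41K}T+\frac{3\Err^2}K,
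\]
where we used $\Err/\sqrt T\le K/(2T)+\Err^2/(2K)$ and $K\ge2$. \qed

\section{Proofs of Theorem~\ref{thm:risk} and Its Corollaries}\label{app:risk}
\subsection{Theorem~\ref{thm:risk}}
Order all calls to \textsc{Sum} by round, breaking ties in a fixed way. The inputs of a call are determined by the outputs of earlier calls. By Proposition~\ref{prop:sum}, the errors of the calls are martingale differences, and so they are uncorrelated. The vector $I\zeta^t$ is the sum of a fixed set of at most $KP$ of them. Thus
\[
\E\|\zeta^t\|^2\le\frac{KP}{n^2P^2}\cdot\frac{8d\min\{d,1+\epsilon n\}}{\epsilon_0^2}=8\cdot320^2K^{11}\psi^2.
\]
Taking expectations in Theorem~\ref{thm:conv} gives \eqref{eq:risk}.

For (i), take the least power of two $T\ge2$ with $82K/T\le\alpha$. Then $K=O(\ln(1/\alpha))$ and $T=O(K/\alpha)$. The second term in \eqref{eq:risk} is $O(K^{11}\psi^2/\alpha)$, which is at most $\alpha/2$ when $c$ is small enough.

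For (ii), let $L=\ln(e/\psi)$. If $L^{9/2}\psi>1/2$, any fixed point of $\W$ is accurate enough. Otherwise take the largest power of two $T\le1/(L^{9/2}\psi)$. Then $K\le2L$, and both terms in \eqref{eq:risk} are $O(L^{11/2}\psi)$. \qed

\subsection{Corollary~\ref{cor:strong}}
We use a standard restart argument with $k=1+\lceil\log_2\ln(e/\psi)\rceil$ stages, each with budget $\epsilon/k$. The protocol is $\epsilon$-DP by composition. The smaller budget multiplies \eqref{eq:psi} by at most $k$. By Theorem~\ref{thm:risk} and Markov's inequality, there is a number $a$ with $\psi\le a=\tilde O(\psi)$ and the following property. On any feasible set of diameter at most $2r$, a stage of at most $1/\psi$ rounds has gap at most $aGr$ with probability at least $1-1/(10k)$.

Let $r_j=(2G/\mu)a^{1-2^{1-j}}$ and $w_0\in\W$. Stage $j$ computes $w_j$ on the set $\{w\in\W:\|w-w_{j-1}\|\le r_j\}$. Strong convexity gives $\frac\mu2\|w-w^*\|^2\le F(w)-F^*$ on $\W$, so the first set contains $w^*$. If the $j$th set contains $w^*$ and stage $j$ succeeds, then $\|w_j-w^*\|^2\le2aGr_j/\mu=r_{j+1}^2$. With probability at least $9/10$ all stages succeed, and then
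\[
F(w_k)-F^*\le aGr_k\le2e\,a^2G^2/\mu.\tag*{\qedsymbol}
\]

\subsection{Corollary~\ref{cor:saddle}}
With $c=q+\lambda/\rho$, replace the minimizer in \eqref{eq:local} by the exact saddle point $z=(z_1,z_2)$ of
\[
f(v_1,v_2)+\frac\rho2\|v_1-c_1\|^2-\frac\rho2\|v_2-c_2\|^2.
\]
The two blocks of $\lambda^+=\rho(c-z)$ are subgradients of $f(\cdot,z_2)$ and $-f(z_1,\cdot)$. Hence $\|\lambda^+\|\le1$, and for every $w$,
\[
f(z_1,w_2)-f(w_1,z_2)\le\ip{\lambda^+}{z-w}.
\]
Adding two such inequalities, each evaluated at the other's point $z$, gives \eqref{eq:mono}. For any $w^*\in\W$, the function $\varphi_i(z)=f_i(z_1,w_2^*)-f_i(w_1^*,z_2)$ is convex and $1$-Lipschitz and satisfies \eqref{eq:phi}.

Appendices~\ref{app:var}--\ref{app:conv} use no other property of the losses. They bound $\avg_i\varphi_i(w^{(T)})$ for each realization of the noise and for all $w^*\in\W$ at once. Maximizing over $w^*$ and then taking expectations proves the corollary. \qed

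\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The proof combines conditional independence given the transcript \cite{mcgregor}, information bounds of the kind used in \cite{dr,bo}, and the integration by parts behind the fingerprinting lemma \cite{bsu}.

\subsection{The instance}
Let $\W$ be the ball of radius $1/2$ about the origin. Fix $k\in[n]$ and $\beta\in[0,1]$. Draw $\vartheta$ uniformly from $[-\beta,\beta]^d$. Given $\vartheta$, draw independent vectors $\theta_1,\dots,\theta_P\in\{\pm1\}^d$ with independent coordinates and mean $\vartheta$. Agent $p$ holds $k$ copies of the loss $-\ip{\theta_p}{w}/\sqrt d$ and $n-k$ zero losses. The output $\hat w$ has expected excess risk
\begin{equation}\label{eq:lb}
\mathcal R=\frac k{nP\sqrt d}\Big(\tfrac12\E\Big\|\sum_p\theta_p\Big\|-\E\Big\langle\sum_p\theta_p,\hat w\Big\rangle\Big).
\end{equation}
It suffices to bound $\mathcal R$ from below.

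\subsection{What the transcript reveals}
Condition on $\vartheta$, and let $\tau$ be the transcript. The likelihood of $\tau$ is a product of factors, each depending on the data of at most one agent. The vectors $\theta_p$ therefore remain independent given $\tau$. Put $b_p=\E[\theta_p-\vartheta\mid\tau,\vartheta]$. For $p\ne p'$,
\[
\E[\ip{b_p}{b_{p'}}\mid\vartheta]=\E[\ip{\theta_p-\vartheta}{\theta_{p'}-\vartheta}\mid\vartheta]=0.
\]

Changing $\theta_p$ changes $k$ records, so it changes transcript probabilities by a factor of at most $e^{\epsilon k}$. Two distributions whose likelihood ratio lies in $[e^{-x},e^x]$ have relative entropy at most $\min\{x,x^2\}$. Hence the mutual information between $\theta_p$ and $\tau$ is at most $\iota=\min\{\epsilon k,(\epsilon k)^2\}$.

The prior of $\theta_p$ is a product measure. By Pinsker's inequality in each coordinate and superadditivity, $\|b_p\|^2$ is at most twice the relative entropy of the posterior with respect to the prior. With $b=\sum_pb_p$, we conclude that
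\begin{equation}\label{eq:b}
\E\|b\|^2=\sum_p\E\|b_p\|^2\le2P\iota.
\end{equation}

\subsection{Correlation of the output with the data}
Suppose that $\beta\ge1/\sqrt P$. The function $g(\vartheta)=\E[\hat w\mid\vartheta]$ is a polynomial, and differentiating the probabilities of the $\theta_p$ gives
\[
\partial_jg_j(\vartheta)=\frac{\E[\hat w_j\,b_{(j)}\mid\vartheta]}{1-\vartheta_j^2},
\]
where $b_{(j)}$ is the $j$th coordinate of $b$. Integration by parts gives $\E[\vartheta_jg_j]=\frac12\E[(\beta^2-\vartheta_j^2)\partial_jg_j]$. Since $0\le(\beta^2-\vartheta_j^2)/(1-\vartheta_j^2)\le\beta^2$ and $\|\hat w\|\le1/2$, we obtain $\E\ip\vartheta{\hat w}\le\frac{\beta^2}4\E\|b\|$. By \eqref{eq:b} and $P\beta^2\ge1$,
\[
\E\Big\langle\sum_p\theta_p,\hat w\Big\rangle=P\,\E\ip\vartheta{\hat w}+\E\ip b{\hat w}\le\frac{3P\beta^2}4\sqrt{2P\iota}.
\]
Also $\E\|\sum_p\theta_p\|\ge P\,\E\|\vartheta\|\ge P\sqrt d\,\beta/2$. Thus \eqref{eq:lb} gives
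\begin{equation}\label{eq:lb2}
\mathcal R\ge\frac{k\beta}{4n}\Big(1-3\beta\sqrt{2P\iota/d}\Big)\ge\frac{k\beta}{8n}\qquad\text{whenever }\frac1P\le\beta^2\le\frac d{72P\iota}.
\end{equation}

\subsection{Choice of the parameters}
\emph{Case 1: $d>72\epsilon n$.}
Take $k=n$ and $\beta^2=\min\{1,d/(72P\iota)\}$. Since $\iota\le\epsilon n$, the condition in \eqref{eq:lb2} holds. Moreover $\psi^2\le d(1+\epsilon n)/(\epsilon^2n^2P)\le2d/(P\iota)$. Hence $\mathcal R\ge\min\{1,\psi\}/96$.

\emph{Case 2: $72\epsilon\le d\le72\epsilon n$.}
Take $k=\lfloor d/(72\epsilon)\rfloor$ and $\beta^2=1/P$. Then $\iota\le d/72$ and $k\ge d/(144\epsilon)$. By \eqref{eq:lb2}, $\mathcal R\ge d/(1152\,\epsilon n\sqrt P)\ge\psi/1152$.

\emph{Case 3: $d<72\epsilon$.}
Here $\psi\le72/(n\sqrt P)$. Take $k=1$ and $\beta=0$. By privacy, each coordinate of $b_p$ is at most $\tanh(\epsilon/2)\le1/2$ in absolute value. The equality in \eqref{eq:b} gives $\E\|b\|\le\sqrt{Pd}/2$. Khintchine's inequality gives $\E\|\sum_p\theta_p\|\ge\sqrt{Pd/2}$. By \eqref{eq:lb},
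\[
\mathcal R\ge\frac1{2n\sqrt P}\Big(\frac1{\sqrt2}-\frac12\Big)\ge\frac\psi{720}.
\]

In each case, some realization of the dataset has expected excess risk at least $\mathcal R$. \qed

\end{document}
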